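# ANALYSIS OF THE SQUARE ROOT RULE FOR HIERARCHICAL SCHEDULING: WHEN IS THE NUMBER OF MACHINES EXACTLY RIGHT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the basic two-stage scheduling model, identical machines are bought at cost $c$ each before $n$ independent, identically distributed processing times with mean $\mu$ and finite variance are revealed. The jobs are then scheduled optimally, and the objective is machine cost plus expected makespan. The usual heuristic buys about $\sqrt{n\mu/c}$ machines and is known to have vanishing relative error. We ask whether it buys *exactly* the optimal number.

Suppose that the processing time distribution has an absolutely continuous component. Then, for almost every $c$, the heuristic is exact for all but finitely many $n$ if and only if the fifth moment is finite. For every $c$, its error is bounded if and only if the tail is $O(u^{-3})$. For nonconstant integer processing times with greatest common divisor 1 and finite fourth moment, the error is bounded if $c$ is rational, but for almost every $c$ it is $n^{1/8+o(1)}$ machines on a set of $n$ of density one.

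KEY WORDS & PHRASES: *hierarchical scheduling, two-stage stochastic programming, square root rule, exact optimality, moment condition, Diophantine approximation*

## 1. INTRODUCTION

Capacity often has to be bought before the work it will serve is known in detail. A *hierarchical planning system* bases the purchase on a crude estimate of the cost of the detailed schedule, and computes that schedule later. Such a system can be judged by the cost of its plan or by the purchase itself. The second test is much more severe, because the cost is very flat near its minimum.

The standard example is due to Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan [7]. One buys $m$ identical machines at cost $c$ each, observes $n$ random processing times with mean $\mu$, and schedules the jobs so as to minimize the makespan. Their heuristic replaces the makespan by the average machine load. This leads to a number of machines $m^{LB}$ that is a rounding of $\sqrt{n\mu/c}$; we call it the *square root rule*. They prove that, for finite variance, the relative error in cost tends to zero, and that the optimal number $m^*$ satisfies $m^*/m^{LB}\to1$. The approach was developed in [6;13;19] and applied to another second stage objective in [10]. To our knowledge, none of this work determines the difference $m^*-m^{LB}$.

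Related questions have been studied for square root staffing of queues [3;12;17], where explicit formulas for the cost can be expanded. Here the second stage is NP-hard, the number of machines grows like $\sqrt n$, and neighbouring decisions near the optimum of the heuristic objective differ by only $O(n^{-1/2})$. The list scheduling estimate of [7] gives $m^*-m^{LB}=O(n^{1/4})$ for bounded processing times. The longest processing time rule is more accurate [4;8;9]. For the uniform distribution its expected excess over the average load is $O(m/n)$, which confines $m^*-m^{LB}$ to a bounded range but does not tell whether it is zero. The much sharper results on number partitioning [1;2;14] concern a fixed number of machines.

Section 2 obtains estimates of the expected optimal makespan that are precise enough to settle the matter. We assume finite variance throughout.

Section 3 treats distributions with an absolutely continuous component. We show that $m^*$ is eventually a rounding of the optimal decision for the preemptive relaxation. The error of the square root rule is bounded precisely when the tail of the distribution is $O(u^{-3})$. We then count the errors. For almost every $c$, if a processing time $p$ has, for example, a finite third but an infinite fifth moment, then
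$$\sum_{n\le N}|m^*-m^{LB}|\sim\frac{E\min\{p,\sqrt{c\mu N}\}^5}{5c^3\mu^2}.$$
If the fifth moment is finite, then for almost every $c$ the rule makes only finitely many errors.

Section 4 treats nonconstant integer processing times with greatest common divisor 1 and finite fourth moment. Here the answer depends on the arithmetic of $c$. The error is bounded for rational $c$. For irrational $c$ the rule is wrong for almost all $n$, even if the processing times are bounded, and for almost every $c$ the typical error is $n^{1/8+o(1)}$ machines.

Section 5 indicates the limits of these results. The Appendix proves a counting lemma from metric number theory.

## 2. THE SECOND STAGE

Let $p_1,\dots,p_n$ be the processing times, $P$ their sum and $p_{\max}$ their maximum. We write $p$ for a generic processing time and $\bar F(u)=\Pr\{p>u\}$.

**ASSUMPTION A.** The $p_j$ are independent, identically distributed and nonnegative, with mean $\mu>0$ and finite variance $\sigma^2$.

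This assumption is in force everywhere. It implies that $u^2\bar F(u)\to0$ and $uE[p;\,p>u]\to0$ as $u\to\infty$, and that $Ep_{\max}=o(\sqrt n)$ [7]. The distribution and $c>0$ are fixed as $n\to\infty$, and implied constants may depend on them.

Let $C^*(m)$ be the minimum nonpreemptive makespan on $m$ identical machines, and put
$$Z(m)=cm+EC^*(m).$$
Let $m^*$ be any minimizer of $Z$, and let $m^{LB}$ be the smallest minimizer of $cm+n\mu/m$, both over the positive integers. We use the notation
$$x=x_n=\sqrt{n\mu/c},\qquad t=t_n=\sqrt{cn\mu},\qquad \alpha=c/\mu,\qquad a_m=m(m+1).$$
Then $|m^{LB}-x|<1$, and for integers $m\ge1$ and real $y>0$,
$$m^{LB}>m\iff n>\alpha a_m, \tag{1}$$
$$cy+n\mu/y=2t+c(y-x)^2/y. \tag{2}$$
List scheduling [11] gives
$$\max\{p_{\max},P/m\}\le C^*(m)\le P/m+p_{\max}. \tag{3}$$
As in [7], it follows from (2) and (3) that $m^*/x\to1$. We may therefore restrict attention to $I=[x/2,2x]$.

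We consider two classes of distributions.

**ASSUMPTION B.** The distribution of $p$ has a nonzero absolutely continuous component.

**ASSUMPTION C.** The variable $p$ is integer valued, its possible values have greatest common divisor 1, $\sigma>0$, and $Ep^4<\infty$.

Put $\mathbb G=\mathbb R$ under Assumption B and $\mathbb G=\mathbb Z$ under Assumption C. Given $0<b\le h$ and $\varepsilon\ge0$, call a job *short*, *medium* or *long* according as its length lies in $[0,b]$, $(b,h]$ or $(h,\infty)$. Let $\ell$ be the number of long jobs.

A *tuner* is a set of short jobs of total length at most $h$, together with a number $s\le h$, such that for every $u\in\mathbb G\cap[s,s+b]$ some subset has total length in $[u-\varepsilon,u]$.

**LEMMA 1.** *Suppose that there are $m$ disjoint tuners, that $\ell\le m/2$, and that the medium jobs have total length at most $mh/2$. Then $C^*(m)\le T$ for every $T\in\mathbb G$ with*
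$$T\ge\max\{p_{\max},\ 3h,\ (P+\ell b)/m+\varepsilon\}.$$

*Proof.* Put one long job on each of the machines $1,\dots,\ell$. List schedule the medium jobs on the other machines, each of which then has load at most $2h$. For $\ell<i<m$, reserve a tuner $(U_i,s_i)$ for machine $i$. All other short jobs form a pool. The *slack* of a machine is $T$ minus its load.

Treat the machines $i=1,\dots,m-1$ in turn.

- If $i\le\ell$, add jobs from the pool as long as the slack exceeds $b$.
- If $i>\ell$, the initial slack is at least $h\ge s_i$. Add jobs from the pool as long as the slack exceeds $s_i+b$. The slack then lies in $\mathbb G\cap[s_i,s_i+b]$, so a subset of $U_i$ reduces it to $[0,\varepsilon]$. Move the rest of $U_i$ to the pool.

Suppose that the pool is empty when machine $i$ needs a job from it. The only unscheduled jobs are then those in the reserved tuners $U_k$ with $k\ge i$. Put each such $U_k$ on machine $k+1$, whose load becomes at most $3h\le T$.

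If this never happens, give the final pool to machine $m$. The other machines have total slack at most $\ell b+m\varepsilon$. Hence machine $m$ has load at most $P-(m-1)T+\ell b+m\varepsilon\le T$. $\square$

To construct tuners under Assumption B we use a theorem of Lueker [14], in the form given in [5, Theorem 1].

*There is an absolute constant $C_0$ with the following property. If $0<\varepsilon_0<1/3$ and $k\ge C_0\log(1/\varepsilon_0)$, then, with probability at least $1-\varepsilon_0$, every point of $[-1,1]$ is within $\varepsilon_0$ of a subset sum of $k$ independent uniform variables on $[-1,1]$.*

For $m\in I$ we now fix $h=n\mu/(4m)$, so that $t/8\le h\le t/2$.

**LEMMA 2.** *Under Assumption B or C, there are constants $b,\gamma>0$ such that, uniformly for $m\in I$, the following holds with probability $1-O(e^{-\gamma\sqrt n})$. We have $P\ge3mh$, and the hypotheses of Lemma 1 are satisfied, with $\varepsilon=e^{-\gamma\sqrt n}$ under B and $\varepsilon=0$ under C.*

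*Proof.* Since the $p_j$ are nonnegative, $\Pr\{P<3n\mu/4\}$ is exponentially small in $n$.

Choose $b$ so large that $E[p;\,p>b]\le\mu/16$. The total length of the medium jobs is a sum of independent variables in $[0,h]$, with total mean at most $n\mu/16$ and total variance $O(n)$. By Bernstein's inequality it exceeds $mh/2=n\mu/8$ with probability $e^{-\Omega(\sqrt n)}$.

Next, $E\ell\le n\bar F(t/8)\to0$ and $\Pr\{\ell\ge k\}\le(E\ell)^k$, so $\Pr\{\ell>m/2\}=e^{-\Omega(\sqrt n)}$. It remains to find the tuners.

Under Assumption C, choose positive possible values $v_1,\dots,v_r$ with greatest common divisor 1, and take $b$ to be an integer at least as large as all of them. There is a positive integer $s$ such that every integer $u\ge s$ is a nonnegative integer combination of the $v_i$. For large $n$, a set containing $s+b$ jobs of each length $v_i$ is a tuner. There are $m$ disjoint such sets except with probability $e^{-\Omega(n)}$.

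Under Assumption B, the law of $p$ dominates $f(u)\,du$ for some bounded $f\ge0$ with bounded support and $\int f>0$. Take $b$ so large that $f$ vanishes outside $[0,b]$. On the event $\{p_1,p_2\le b\}$, the law of $p_1-p_2$ dominates the density $z\mapsto\int f(u+z)f(u)\,du$, which is continuous and positive at 0.

Split the jobs into $\lfloor n/2\rfloor$ pairs. Using extra randomization, we can therefore *mark* the pairs independently, with some fixed probability $\nu>0$, so that marked pairs consist of short jobs and their differences are independent and uniform on a fixed interval $[-\delta,\delta]$.

Choose an integer $r$ with $2r\delta\ge b$. Let $k=\lceil\kappa\sqrt n\rceil$, with $\kappa>0$ so small that $2xrk\le\nu n/4$ and $2rkb\le t/8$ for large $n$. Except with probability $e^{-\Omega(n)}$, we can form $mr$ disjoint groups of $k$ marked pairs. Put $\varepsilon_0=e^{-k/C_0}$. Except with a further probability $mr\varepsilon_0$, the subset sums of the differences in every group approximate every point of $[-\delta,\delta]$ within $\delta\varepsilon_0$.

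Take the union of $r$ groups, and let $P_0$ be the total length of the second jobs of its pairs. Replacing second jobs by first jobs adds the corresponding differences to $P_0$. We can thus approximate every point of $[P_0-r\delta,P_0+r\delta]$ within $r\delta\varepsilon_0$. The union is therefore a tuner with $s=P_0-r\delta+r\delta\varepsilon_0$ and precision $2r\delta\varepsilon_0$. A sufficiently small $\gamma$ completes the proof. $\square$

For real $y>0$ and integer $m$, define
$$\varphi(y)=E\max\{p_{\max},P/y\},\qquad R(m)=EC^*(m)-\varphi(m).$$
Thus $\varphi(m)$ is the expected optimal *preemptive* makespan [15], and $R(m)\ge0$.

**THEOREM 1.** *The following hold uniformly for integers $m\in I$.*

*(a) Under Assumptions A and B, for some $\gamma>0$,*
$$R(m)=O\big(\sqrt n\,\bar F(t/8)+e^{-\gamma\sqrt n}\big)=o(n^{-1/2}).$$

*(b) Under Assumptions A and C, $EC^*(m)=E\lceil P/m\rceil+O(n^{-1/2})$.*

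*Proof.* Since $C^*(m)\le P$ and $EP^2=O(n^2)$, the Cauchy–Schwarz inequality shows that the exceptional event of Lemma 2 contributes $e^{-\Omega(\sqrt n)}$.

For (a), apply Lemma 1 with $T=\max\{p_{\max},P/m\}+\ell b/m+\varepsilon$, and use $E\ell\le n\bar F(t/8)$.

For (b), we always have $0\le C^*(m)-\lceil P/m\rceil\le p_{\max}$. Outside the exceptional event, Lemma 1 gives $C^*(m)=\lceil P/m\rceil$ if $\ell=0$. The case $\ell>0$ contributes at most $nE[p;\,p>h]\le nEp^4/h^3=O(n^{-1/2})$. $\square$

## 3. PROCESSING TIMES WITH A CONTINUOUS COMPONENT

Assumptions A and B are in force in this section. In the preemptive relaxation, an extra machine is useless when a single job determines the makespan. The square root rule ignores this possibility. To measure its effect, let
$$\Lambda(y)=E[P;\ y\,p_{\max}\ge P].$$
This function is nondecreasing, and
$$\varphi(y_1)-\varphi(y_2)=\int_{y_1}^{y_2}\frac{n\mu-\Lambda(y)}{y^2}\,dy. \tag{4}$$
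Define also
$$\beta(n,u)=n^2\bar F(u)+\frac n\mu E[p;\,p>u].$$

**LEMMA 3.** *For every $\eta\in(0,1)$, all sufficiently large $n$ and all $y\in I$,*
$$(1-\eta)\,\beta\Big(n,(1+\eta)\frac{n\mu}y\Big)\le\frac{\Lambda(y)}\mu\le\beta\Big(n,(1-\eta)\frac{n\mu}y\Big)+e^{-\sqrt n}.$$
*In particular, $\Lambda(y)=o(n)$ uniformly on $I$.*

*Proof.* Let $u=(1-\eta)n\mu/y$. If $yp_{\max}\ge P$, then $P\le(1-\eta)n\mu$ or $p_{\max}>u$. The first event has probability exponentially small in $n$. The second contributes at most $nE[P;\,p_1>u]\le\mu\beta(n,u)$.

Now let $u=(1+\eta)n\mu/y$. Let $\mathcal E_j$ be the event that $p_j>u$, while the other jobs all have length at most $u$ and have total length between $(1-\eta/2)n\mu$ and $(1+\eta/2)n\mu$. These events are disjoint. For large $n$ we have $(y-1)u\ge(1+\eta/2)n\mu$, so each of them implies $yp_{\max}\ge P$.

The condition on the other jobs is independent of $p_j$. Its probability tends to 1 uniformly in $y$, by the law of large numbers and because $n\bar F(t/2)\to0$. Hence
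$$E[P;\,\mathcal E_j]\ge(1-\eta)\big(n\mu\bar F(u)+E[p;\,p>u]\big).$$
Summing over $j$ gives the lower bound. $\square$

Let $y^*$ minimize $cy+\varphi(y)$ over the positive reals.

**THEOREM 2.** *Under Assumptions A and B, for all sufficiently large $n$, the function $Z$ is strictly convex on the integers in $I$, and*
$$m^*\in\{\lfloor y^*\rfloor,\lceil y^*\rceil\}.$$
*Moreover, for every $\eta\in(0,1)$ and all sufficiently large $n$,*
$$(1-\eta)\frac{nx}2\bar F\big((1+\eta)t\big)\le x-y^*\le(1+\eta)\frac{nx}2\bar F\big((1-\eta)t\big)+\eta.$$

*Proof.* By (4) and the monotonicity of $\Lambda$,
$$\varphi(m-1)-2\varphi(m)+\varphi(m+1)\ge\frac{2(n\mu-\Lambda(m))}{m^3-m}.$$
On $I$ this is at least a positive constant times $n^{-1/2}$. Theorem 1(a) now gives strict convexity.

From (2) and $0\le\varphi(y)-n\mu/y\le Ep_{\max}$ we get $y^*/x\to1$. By (4), optimality of $y^*$ means that
$$c\,y^{*2}=n\mu-\Lambda_0\quad\text{with}\quad\Lambda(y^*-)\le\Lambda_0\le\Lambda(y^*+).$$
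The slope of $cy+\varphi(y)$ is therefore at least $c(1-y^{*2}/y^2)$ for $y>y^*$, and at most that value for $y<y^*$.

Integration shows that $cm+\varphi(m)$ exceeds its value at $\lceil y^*\rceil$ by at least $c/(\lceil y^*\rceil+1)$ for every integer $m>\lceil y^*\rceil$. Likewise, it exceeds its value at $\lfloor y^*\rfloor$ by at least $c/(\lfloor y^*\rfloor-1)$ for every integer $m<\lfloor y^*\rfloor$. Both margins are of order $n^{-1/2}$, whereas $0\le R=o(n^{-1/2})$ on $I$. This locates $m^*$.

Finally,
$$x-y^*=\frac{\Lambda_0}{c(x+y^*)}=(1+o(1))\frac{\Lambda_0}{2t}.$$
For $u$ of order $t$ we have
$$\frac{\mu\beta(n,u)}{2t}=\frac{nx}2\bar F(u)+\frac n{2t}E[p;\,p>u],$$
and the last term tends to zero. Apply Lemma 3 at $y^*\pm1$, with $\eta/2$ in place of $\eta$. $\square$

Since $nx$ is a constant multiple of $t^3$ and $t_{n+1}/t_n\to1$, we obtain the first threshold.

**COROLLARY 1.** *Under Assumptions A and B, $m^*-m^{LB}$ is bounded if and only if $\bar F(u)=O(u^{-3})$. If $\bar F(u)\sim\kappa u^{-r}$ with $\kappa>0$ and $2<r<3$, then $m^{LB}-m^*\sim\frac12nx\bar F(t)$, which is of order $n^{(3-r)/2}$.* $\square$

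We turn to exact equality. Call a pair $(n,m)$ of positive integers *discordant* if exactly one of $m^{LB}$ and $m^*$ exceeds $m$ when there are $n$ jobs. The cumulative error
$$S(N)=\sum_{n\le N}|m^*-m^{LB}|$$
is the number of discordant pairs with $n\le N$.

By (1), the rule switches from $m$ to $m+1$ machines at $n=\alpha a_m$. We show that the true switching point is delayed by about
$$\psi_c(m)=\beta(cm^2/\mu,\,cm)=\frac{c^2m^4}{\mu^2}\bar F(cm)+\frac{cm^2}{\mu^2}E[p;\,p>cm].$$
We use this definition for real $m>0$ as well. Note that $\psi_c(m)/m^4$ is nonincreasing and that $\psi_c(m)=o(m^2)$.

**LEMMA 4.** *Let $0<c_1<c<c_2$ with $\lambda=c_2/c_1\le2$. There is a positive integer $K$ such that, with*
$$\rho_m=Km^3\bar F(c_1m/8)+e^{-\sqrt m},$$
*the following hold for all sufficiently large $m$.*

*(a) If $(n,m)$ is discordant, then $-\rho_m\le n-\alpha a_m\le\lambda^2\psi_{c_1}(m)+\rho_m$.*

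*(b) If $0<n-\alpha a_m<\lambda^{-2}\psi_{c_2}(m)-\rho_m$, then $(n,m)$ is discordant.*

*Proof.* Under either hypothesis, $n\to\infty$ and $m/x_n\to1$ as $m\to\infty$. By (4),
$$\frac{a_m}\mu\big(Z(m)-Z(m+1)\big)=n-\alpha a_m-D,$$
where
$$D=\frac{a_m}\mu\left(\int_m^{m+1}\frac{\Lambda(y)}{y^2}\,dy-R(m)+R(m+1)\right).$$
The weight $a_m/y^2$ has integral 1 over $[m,m+1]$. For a small fixed $\eta$, large $m$ and $y\in[m,m+1]$, we have
$$c_1m\le(1\pm\eta)\frac{n\mu}y\le c_2m,\qquad \frac{c_1m^2}\mu\le(1-\eta)n<n\le\frac{c_2m^2}\mu .$$
The function $\beta(n,u)$ is nonincreasing in $u$. Multiplying $n$ by a factor $\theta\ge1$ multiplies it by a factor between $\theta$ and $\theta^2$. Lemma 3 and Theorem 1(a) therefore give, for a suitable $K$,
$$\lambda^{-2}\psi_{c_2}(m)-\rho_m\le D\le\lambda^2\psi_{c_1}(m)+\rho_m. \tag{5}$$
By the convexity in Theorem 2, $n-\alpha a_m<D$ implies $m^*\le m$, and $n-\alpha a_m>D$ implies $m^*>m$. Together with (1), this shows that a discordant pair has $n-\alpha a_m$ in the closed interval with endpoints 0 and $D$. It also shows that $0<n-\alpha a_m<D$ forces discordance. Both assertions now follow from (5). $\square$

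It remains to count the integers in these windows. The next lemma is proved in the Appendix.

**LEMMA 5.** *Let $w_m\ge0$, with $w_m/m^4$ nonincreasing, and put $V_M=\sum_{m\le M}w_m$. Let $\rho_m\ge0$ satisfy $\sum_m\rho_m/(1+V_m)<\infty$. Let $J_m=[-\rho_m,w_m+\rho_m]$ for all $m$, or $J_m=(0,w_m-\rho_m)$ for all $m$. Consider the number of pairs $(n,m)\in\mathbb Z\times\{1,\dots,M\}$ with $n-\alpha a_m\in J_m$.*

*(a) For every real $\alpha$, it differs from $V_M$ by at most $M+o(V_M)+O(1)$.*

*(b) For almost every $\alpha$, it equals $(1+o(1))V_M+O(1)$.* $\square$

Define
$$W(N)=\frac{E\min\{p,t_N\}^5}{5c^3\mu^2}+\frac{E[p\min\{p,t_N\}^3]}{3c^2\mu^2}.$$

**THEOREM 3.** *Fix a distribution satisfying Assumptions A and B.*

*(a) For every $c>0$, $\;S(N)=(1+o(1))W(N)+O(\sqrt N)$.*

*(b) For almost every $c>0$, $\;S(N)=(1+o(1))W(N)+O(1)$.*

*Proof.* Let
$$\Psi_c(X)=\int_0^X\psi_c(y)\,dy=\frac{c^2}{5\mu^2}E\min\{p/c,X\}^5+\frac c{3\mu^2}E\big[p\min\{p/c,X\}^3\big].$$
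Then $W(N)=\Psi_c(x_N)$. Changing $c$ or $X$ by a factor of at most $\lambda$ changes $\Psi_c(X)$ by a factor of at most $\lambda^5$. Since $\psi_c(y)/y^4$ is nonincreasing, we also have
$$\sum_{m\le M}\psi_c(m)=(1+o(1))\Psi_c(M)+O(1).$$

Take rational $c_1,c_2$ in Lemma 4. Apply Lemma 5 once with $w_m=\lambda^2\psi_{c_1}(m)$ and once with $w_m=\lambda^{-2}\psi_{c_2}(m)$. In both cases, the terms with index at most $m/16$ show that, for $m\ge16$, $V_m$ is at least a positive constant times $m^5\bar F(c_1m/8)$. Hence $\rho_m/(1+V_m)=O(m^{-2})$, as required. There are only countably many triples $(c_1,c_2,K)$, so a single null set of values of $c$ contains all the exceptions in Lemma 5(b).

For large $N$, every discordant pair with $n\le N$ has $m\le\lambda x_N$. Conversely, every pair as in Lemma 4(b) with $m\le\lceil x_N/\lambda\rceil$ has $n\le N$. The values of $m$ that are too small for Lemma 4 account for $O(1)$ pairs. Consequently
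$$(\lambda^{-12}-o(1))W(N)-e_N\le S(N)\le(\lambda^{12}+o(1))W(N)+e_N.$$
Here we may take $e_N=3x_N$ for every $c$ and large $N$, and $e_N=O(1)$ for almost every $c$. Since $\lambda$ can be arbitrarily close to 1, the theorem follows. $\square$

For every $\delta>0$ we have
$$p\min\{p,t\}^3\le\delta\min\{p,t\}^5+\delta^{-3/2}p^{5/2}.$$
So the second term of $W$ can be dropped in Theorem 3 whenever $Ep^{5/2}<\infty$, which gives the formula in the introduction. For example, if $\bar F(u)\sim\kappa u^{-5}$, then $S(N)\sim\kappa\log N/(2c^3\mu^2)$ for almost every $c$.

**COROLLARY 2.** *Fix a distribution satisfying Assumptions A and B.*

*(a) For almost every $c$, we have $m^*=m^{LB}$ for all but finitely many $n$ if and only if $Ep^5<\infty$.*

*(b) For every $c$, we have $m^*=m^{LB}$ on a set of $n$ of density one if and only if $\bar F(u)=o(u^{-3})$.*

*(c) If $c/\mu$ is rational and $\bar F(u)=o(u^{-5})$, then $m^*$ minimizes $cm+n\mu/m$ for all large $n$.*

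*(d) If $c/\mu$ is irrational and not a Liouville number, and all moments of $p$ are finite, then $m^*=m^{LB}$ for all large $n$.*

*Proof.* (a) The function $W$ is bounded if and only if $Ep^5<\infty$.

(b) If $\bar F(u)=o(u^{-3})$, the first term of $W(N)$ is $o(N)$. So is the second, because
$$p\min\{p,t\}^3\le t^2p^2\min\{1,p^2/t^2\}.$$
Hence $S(N)=o(N)$.

Conversely, suppose that $\bar F(u)\ge\delta u^{-3}$ for some $\delta>0$ and arbitrarily large $u$. For such $u$ and $u/2\le c_2m\le u$, we have $\psi_{c_2}(m)=\Omega(m)$ and $\rho_m=o(m)$. By Lemma 4(b), each such $m$ yields $\Omega(m)$ values $n\in(\alpha a_m,\alpha a_{m+1}]$ with $m^*\ne m^{LB}$. In total these are $\Omega(u^2)$ values of $n$, all of size $O(u^2)$.

(c) The windows in Lemma 4(a) shrink to 0, while the nonzero values of $n-\alpha a_m$ stay away from 0. So large discordant pairs satisfy $n=\alpha a_m$. In that case $m^{LB}=m$ and $m^*=m+1$, and both minimize $cm+n\mu/m$.

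(d) The windows shrink faster than any power of $m$, while $|n-\alpha a_m|\ge m^{-k}$ for some fixed $k$ and all large $m$. $\square$

## 4. INTEGER PROCESSING TIMES

Assumptions A and C are in force in this section. By Theorem 1(b), the main correction to the average load now comes from rounding it up. With order $\sqrt n$ machines, the standard deviation of $P/m$ stays bounded, so taking expectations does not remove the periodicity of this rounding.

Let $\xi$ be a standard normal variable. For $s>0$, the Fourier series of $\lceil z\rceil-z$ gives
$$g_s(\theta):=E\lceil\theta+s\xi\rceil-\theta=\frac12+\sum_{k\ge1}e^{-2\pi^2k^2s^2}\,\frac{\sin2\pi k\theta}{\pi k}.$$
From now on $s=\sigma\sqrt{c/\mu}$ and $g=g_s$. We write $\|\cdot\|$ for the distance to the nearest integer, and $u\asymp v$ if each of $u,v$ is at most a constant times the other.

**LEMMA 6.** *There is a $\theta_0$ such that $g(\theta)-g(\theta_0)\asymp\|\theta-\theta_0\|^2$. Uniformly for integers $m\in I$,*
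$$Z(m)=2t+g(2t-cm)+H(m)+O\Big(\frac{1+|m-x|}{\sqrt n}\Big), \tag{6}$$
*where $H(m)\asymp(m-x)^2/\sqrt n$.*

*Proof.* Put $q=e^{-2\pi^2s^2}$. By Jacobi's triple product identity,
$$\vartheta(\theta):=1+g'(\theta)=\prod_{k\ge1}(1-q^{2k})\big(1+2q^{2k-1}\cos2\pi\theta+q^{4k-2}\big).$$
Thus $\vartheta$ is positive and periodic, with negative derivative on $(0,\frac12)$ and positive derivative on $(\frac12,1)$. Its mean is 1, so $g'$ has exactly two zeros in each period, both simple. This proves the first assertion.

Let $\Phi$ be the standard normal distribution function. The nonuniform Berry–Esseen theorem [16, Chapter V] states that, when the third moment is finite and $\sigma>0$,
$$\big|\Pr\{P\le n\mu+z\sigma\sqrt n\}-\Phi(z)\big|=O\big(n^{-1/2}(1+|z|)^{-3}\big)$$
uniformly in $z$. For integrable $U$ and $V$ we have
$$E\lceil U\rceil-E\lceil V\rceil=\sum_{k\in\mathbb Z}\big(\Pr\{U>k\}-\Pr\{V>k\}\big).$$
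Apply this to $U=P/m$ and $V=(n\mu+\xi\sigma\sqrt n)/m$. The relevant values of $z$ have spacing $m/(\sigma\sqrt n)\asymp1$, so
$$E\lceil P/m\rceil=\frac{n\mu}m+g_{sx/m}\Big(\frac{n\mu}m\Big)+O(n^{-1/2}).$$
The Fourier series is Lipschitz in its subscript on $[s/2,2s]$, uniformly in $\theta$. Replacing $g_{sx/m}$ by $g$ therefore costs $O(|m-x|/\sqrt n)$.

Finally, put $\theta=2t-cm$ and $d=c(m-x)^2/m$. By (2), $n\mu/m=\theta+d$, and so
$$cm+\frac{n\mu}m+g\Big(\frac{n\mu}m\Big)=2t+g(\theta)+\int_\theta^{\theta+d}\vartheta(z)\,dz.$$
Let $H(m)$ be the integral. Then $H(m)\asymp d$, and Theorem 1(b) gives (6). $\square$

The optimal decision thus moves away from $x$ in order to bring $2t-cm$ close to $\theta_0$ modulo 1.

Recall that an irrational $c$ is *badly approximable* if the denominators $q_k$ of its continued fraction convergents satisfy $q_{k+1}=O(q_k)$, as they do for quadratic irrationals. It has *irrationality exponent 2* if $q_{k+1}=q_k^{1+o(1)}$, as is the case for almost every $c$.

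**THEOREM 4.** *Under Assumptions A and C, the following hold.*

*(a) If $c$ is rational, then $m^*-m^{LB}$ is bounded.*

*(b) If $c$ is irrational, then for every fixed $L$ the set of $n$ with $|m^*-m^{LB}|\le L$ has density zero.*

*(c) If $c$ is badly approximable, then $|m^*-m^{LB}|=O(n^{1/8})$. Moreover, for $\delta>0$ the set of $n$ with $|m^*-m^{LB}|\le\delta n^{1/8}$ has upper density $O(\delta)$.*

*(d) If $c$ has irrationality exponent 2, then for every $\delta>0$,*
$$n^{1/8-\delta}\le|m^*-m^{LB}|\le n^{1/8+\delta}$$
*on a set of $n$ of density one.*

*Proof.* (a) Choose $m$ congruent to $m^*$ modulo the denominator of $c$, with $m-x=O(1)$. The terms involving $g$ in (6) are equal for $m$ and $m^*$. Hence $Z(m^*)\le Z(m)$ implies $(m^*-x)^2=O(1+|m^*-x|)$.

Now let $c$ be irrational, and put
$$\tau_n=2t_n-\theta_0,\qquad Q(m)=\|\tau_n-cm\|^2+\frac{(m-x)^2}{\sqrt n}.$$
By Lemma 6 there is a constant $K$ such that, on $I$,
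$$K^{-1}Q(m)-Kn^{-1/2}\le Z(m)-2t-g(\theta_0)\le KQ(m)+Kn^{-1/2}. \tag{7}$$
Let $\omega(J)$ be the largest gap between the points $0,c,\dots,Jc$ on the circle $\mathbb R/\mathbb Z$. Define $\varepsilon_n>0$ by
$$\varepsilon_n^2=\min_{J\ge1}\big(\omega(J)^2+J^2/\sqrt n\big).$$
The sequence $\varepsilon_n$ is nonincreasing, $\varepsilon_n\ge n^{-1/4}$, and the minimum is attained at some $J=O(n^{1/4})$. For this $J$, one of the integers $m=m^{LB}+j$ with $0\le j\le J$ has $\|\tau_n-cm\|\le\omega(J)$, and hence $Q(m)=O(\varepsilon_n^2)$. By (7), $Q(m^*)=O(\varepsilon_n^2)$ as well. Thus
$$|m^*-m^{LB}|=O(n^{1/4}\varepsilon_n),\qquad\|\tau_n-cm^*\|=O(\varepsilon_n). \tag{8}$$

For a lower bound, consider the block of all $n$ for which $m^{LB}$ has a given large value $m$. By (1) it contains $2\alpha m+O(1)$ consecutive integers. On this block $\tau_{n+1}-\tau_n\asymp1/m$. Let $\bar\varepsilon$ be the value of $\varepsilon_n$ at the start of the block.

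If $|m^*-m^{LB}|\le L$, then by (8) $\tau_n$ lies within $O(\bar\varepsilon)$, modulo 1, of one of at most $2L+1$ points that depend only on the block. Each point accounts for $O(m\bar\varepsilon+1)=O(m\bar\varepsilon)$ values of $n$. The fraction of the block on which $|m^*-m^{LB}|\le L$ is therefore
$$O\big((L+1)\bar\varepsilon\big). \tag{9}$$

If $q_k\le J$, then $\omega(J)\le3/q_k$, because the points $jc$ with $0\le j<q_k$ are within $1/q_k$ of distinct points of an equally spaced set of size $q_k$. Hence $\varepsilon_n\to0$ for every irrational $c$, and (9) gives (b).

In case (c) we have $\omega(J)=O(1/J)$, and in case (d) we have $\omega(J)\le J^{-1+o(1)}$. Taking $J=\lceil n^{1/8}\rceil$ yields $\varepsilon_n=O(n^{-1/8})$ and $\varepsilon_n\le n^{-1/8+o(1)}$, respectively. Now (8) and (9) give (c) and (d). $\square$

For irrational $c$, the same proof shows that
$$Z(m^{LB})-Z(m^*)=g(2t-cm^{LB})-g(\theta_0)+o(1).$$
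The loss in expected cost is therefore bounded. It does not tend to zero, since $2t-cm^{LB}$ sweeps an interval of length about $2c$ within each block.

## 5. CONCLUDING REMARKS

The moments of the processing time govern the square root rule at three levels. A finite second moment suffices for vanishing relative error [7]. For distributions with an absolutely continuous component, a tail of order $u^{-3}$ is the threshold for a bounded error in the number of machines. For almost every $c$, a finite fifth moment is then the threshold for eventually making no error at all. Integer processing times behave differently, even when they are bounded.

These statements concern the stochastic program with an optimal second stage, and they can fail if that stage is solved by list scheduling. For exponential processing times and $m\le n$, list scheduling has expected makespan $\mu(n/m+\sum_{i=2}^m1/i)$. The best switch from $m$ to $m+1$ machines then occurs at $n=\alpha a_m+m$, so the square root rule misses it for a positive fraction of all $n$.

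All our results are asymptotic, for a fixed distribution and a fixed $c$. In particular, the amplitude of $g$ decays like $e^{-2\pi^2c\sigma^2/\mu}$. The effect described in Section 4 may therefore appear only for very large $n$ unless $c\sigma^2/\mu$ is small.

We have not treated infinite variance, nonlattice distributions without an absolutely continuous component, or the uniform machine model of [7]. For processing times taking two incommensurable values, one may expect the Diophantine properties of their ratio to matter as well.

## APPENDIX

We prove Lemma 5. Part (b) is in the spirit of Schmidt's counting theorem for fractional parts of polynomial sequences [18], and we use the classical variance method. Since our windows need not be nested, we give the details.

By Kronecker's lemma, $\sum_{m\le M}\rho_m=o(V_M)+O(1)$. The number of integers in an interval differs from its length by at most 1, and (a) follows.

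For (b), periodicity allows us to take $\alpha$ uniform on $[0,1]$. For a fixed interval $J$, the expected number of integers $n$ with $n-\alpha a_m\in J$ is the length of $J$. Let $X_m$ be this number for $J=(0,w_m)$.

The count for $J_m$ differs from $X_m$ by a variable $Y_m$ with $E|Y_m|\le2\rho_m$. Hence $\sum|Y_m|/(1+V_m)<\infty$ almost surely, and so $\sum_{m\le M}|Y_m|=o(V_M)+O(1)$. It therefore suffices to treat the $X_m$. If $V_M$ is bounded, then $\sum X_m<\infty$ almost surely. We assume from now on that $V_M\to\infty$.

**(1) Covariances.** For $k\le m$, write $a_k/a_m=u/v$ in lowest terms, with $v=v(k,m)$. Given $\alpha a_m$ modulo 1, the variable $\alpha a_k$ is uniform modulo 1 on a translate of $v^{-1}\mathbb Z$. An interval of length $w_k$ contains at most $vw_k+1$ points of such a translate. The conditional mean of $X_k$ is thus at most $w_k+1/v$, which gives
$$\operatorname{Cov}(X_k,X_m)\le w_m/v(k,m).$$
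With $\Gamma_m=\sum_{k\le m}1/v(k,m)$, we obtain
$$\operatorname{Var}\sum_{m\le M}X_m\le2\sum_{m\le M}w_m\Gamma_m. \tag{10}$$

**(2) The bound $\sum_{m\le M}\Gamma_m=O(M)$.** The terms with $k=m$ contribute $M$.

Consider the terms with $v>\sqrt M$. Let $\tau(\cdot)$ count divisors. For a divisor $d=a_m/v$ of $a_m$, the congruence $k(k+1)\equiv0\pmod d$ has at most $\tau(a_m)$ solutions modulo $d$. It therefore has at most $\tau(a_m)(m/d+1)$ solutions with $1\le k\le m$. Summing over $d$, these terms contribute at most
$$\tau(a_m)^2\Big(\frac1{m+1}+\frac1{\sqrt M}\Big)$$
to $\Gamma_m$. Since $\tau(a_m)=m^{o(1)}$, their total is $M^{1/2+o(1)}$.

For the remaining terms, fix $1\le u<v\le\sqrt M$. With $i=2k+1$ and $j=2m+1$, the equation $a_k/a_m=u/v$ becomes
$$\Big(\frac ij\Big)^2=\frac uv+\frac{1-u/v}{j^2}.$$
For two solutions with $j<j'$, the fractions $i/j$ and $i'/j'$ are distinct, and both exceed $v^{-1/2}$. Hence
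$$\frac2{\sqrt v\,jj'}\le\Big(\frac ij\Big)^2-\Big(\frac{i'}{j'}\Big)^2\le\frac1{j^2}-\frac1{j'^2},$$
which implies $j'/j\ge1+v^{-1/2}$. There are thus $O(\sqrt v\log M)$ solutions with $m\le M$. Giving each the weight $1/v$ and summing over $u$ and $v$, we obtain $O(M^{3/4}\log M)$.

**(3) Conclusion.** Since $w_m/m^4$ is nonincreasing, $w_m\le16w_{2^i}$ for $2^i\le m<2^{i+1}$, and
$$2^iw_{2^i}=O\Big(\sum_{2^{i-1}<k\le2^i}w_k\Big).$$
Applying step (2) to each dyadic block shows that the right side of (10) is $O(V_M)$.

The same monotonicity gives $w_{M+1}=O(V_M/M)$, so $V_{M+1}/V_M\to1$. Let $M_j$ be the least $M$ with $V_M\ge j^2$; then $V_{M_j}\sim j^2$. Chebyshev's inequality and the Borel–Cantelli lemma show that $\sum_{m\le M}X_m\sim V_M$ almost surely along the sequence $M_j$. Both sides are nondecreasing in $M$, and $V_{M_{j+1}}/V_{M_j}\to1$, so the relation holds along all $M$. $\square$

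## REFERENCES

1. H. BAUKE, S. MERTENS, A. ENGEL (2003) Phase transition in multiprocessor scheduling. *Phys. Rev. Lett.* 90, 158701.
2. C. BORGS, J.T. CHAYES, B. PITTEL (2001) Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms* 19, 247–288.
3. S. BORST, A. MANDELBAUM, M.I. REIMAN (2004) Dimensioning large call centers. *Oper. Res.* 52, 17–34.
4. E.G. COFFMAN, JR., L. FLATTO, G.S. LUEKER (1984) Expected makespans for largest-first multiprocessor scheduling. In: *Performance '84*, North-Holland, Amsterdam, 491–506.
5. A.C.W. DA CUNHA, F. D'AMORE, F. GIROIRE, H. LESFARI, E. NATALE, L. VIENNOT (2022) Revisiting the random subset sum problem. arXiv:2204.13929.
6. M.A.H. DEMPSTER (1982) A stochastic approach to hierarchical planning and scheduling. In: *Deterministic and Stochastic Scheduling*, Reidel, Dordrecht, 271–296.
7. M.A.H. DEMPSTER, M.L. FISHER, L. JANSEN, B.J. LAGEWEG, J.K. LENSTRA, A.H.G. RINNOOY KAN (1983) Analysis of heuristics for stochastic programming: results for hierarchical scheduling problems. *Math. Oper. Res.* 8, 525–537. Preprint BW 142/81, Mathematisch Centrum, Amsterdam.
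8. J.B.G. FRENK, A.H.G. RINNOOY KAN (1986) The rate of convergence to optimality of the LPT rule. *Discrete Appl. Math.* 14, 187–197.
9. J.B.G. FRENK, A.H.G. RINNOOY KAN (1987) The asymptotic optimality of the LPT rule. *Math. Oper. Res.* 12, 241–254.
10. J.B.G. FRENK, A.H.G. RINNOOY KAN, L. STOUGIE (1984) A hierarchical scheduling problem with a well-solvable second stage. *Ann. Oper. Res.* 1, 43–58.
11. R.L. GRAHAM (1966) Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45, 1563–1581.
12. A.J.E.M. JANSSEN, J.S.H. VAN LEEUWAARDEN, B. ZWART (2011) Refining square-root safety staffing by expanding Erlang C. *Oper. Res.* 59, 1512–1522.
13. J.K. LENSTRA, A.H.G. RINNOOY KAN, L. STOUGIE (1984) A framework for the probabilistic analysis of hierarchical planning systems. *Ann. Oper. Res.* 1, 23–42.
14. G.S. LUEKER (1998) Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 51–62.
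15. R. McNAUGHTON (1959) Scheduling with deadlines and loss functions. *Management Sci.* 6, 1–12.
16. V.V. PETROV (1975) *Sums of Independent Random Variables*, Springer, Berlin.
17. R.S. RANDHAWA (2012) Optimality gap of asymptotically-derived prescriptions with applications to queueing systems. arXiv:1210.2706.
18. W.M. SCHMIDT (1964) Metrical theorems on fractional parts of sequences. *Trans. Amer. Math. Soc.* 110, 493–518.
19. L. STOUGIE (1987) *Design and Analysis of Algorithms for Stochastic Integer Programming*, CWI Tract 37, Centrum voor Wiskunde en Informatica, Amsterdam.
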